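# Sequential Q-Exponential Processes: Kriging from Coarse to Fine Yields a Besov Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian solvers for partial differential equations (PDEs) need priors that can represent sharp local features. The $q$-exponential process (Q-EP) was proposed to combine the kernel and prediction formula of a Gaussian process with the $L_q$ regularization of a Besov prior. For $q\neq2$, however, its finite-dimensional laws are not consistent. We ask which process arises if the Q-EP prediction formula is taken as the definition and applied to one point after another. We answer this for Matérn kernels of any smoothness $\nu$ in any dimension $d$, with or without derivative data, at scattered points ordered from coarse to fine. The process has exactly the prescribed covariance. Its penalty is equivalent to the $q$-th power of the $B^{\nu+d/q}_{q,q}$ norm if and only if $q>d/(\nu+d)$. At and below this exponent, the penalty is infinite on every nonzero smooth function. The main step shows that standardized kriging errors characterize a whole scale of Besov spaces, as wavelet coefficients do. For nonlinear elliptic equations with noisy collocation data, the posterior and a sparse variational approximation attain the minimax rate over Besov balls, without logarithmic loss and also for $q<1$.

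**Keywords:** Probabilistic PDE Solvers, Besov Priors, Kriging, Newton Basis, Posterior Contraction

## 1 Introduction

Gaussian processes (GPs) are convenient priors for solving PDEs [7]. A kernel specifies them, derivatives enter by differentiating the kernel, and predictions are explicit at scattered points. Their weakness is spatial inhomogeneity: over Besov classes with integrability below 2, they miss the optimal rate by a power of the sample size [3, 11]. Besov priors [21] remove this defect, but they are built from wavelets and give up both the kernel and the prediction formula.

Li, O'Connor and Lan [23] introduced the Q-EP to keep the advantages of both. Yu and Lan [32] extended it to derivatives and built a variational PDE solver on it. These works describe the Q-EP in three ways: by elliptical finite-dimensional laws, by a $q$-exponential prediction formula, and by a series with independent coefficients and a Besov-type penalty. The algorithms use the first two descriptions, and the convergence theory uses the third. But for $q\ne2$ no process has the stated finite-dimensional laws (Proposition 2.1).

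In this paper, we keep only the prediction formula. Applied along a sequence of points, it always gives consistent laws. **Which process does it generate, and does that process have Besov regularization?** The formula contains no wavelets and no reference to scale, and pointwise $L_1$ constructions can become Gaussian in the limit [22]. We show that a coarse-to-fine order of the points is enough to produce a Besov prior, down to a sharp critical value of $q$.

**Connection to the literature** The functions underlying our process form the Newton basis [25], which corresponds to a Cholesky factorization of the kernel matrix. Its multiscale structure is known in the Hilbert space setting for elliptic operators of integer order [27, 29]. Besov characterizations by interpolation errors are classical on dyadic grids, for the Faber–Schauder system [8] and interpolating wavelets [10]. For scattered points, kernel spaces are known to characterize Besov spaces through approximation rates [24], and Lagrange functions of integer-order kernels are known to be localized [18]. To our knowledge, a characterization by the Newton coefficients themselves is new.

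Non-Gaussian fields with Matérn covariance can also be obtained from non-Gaussian noise [5], or by changing the coefficients in the filtered wavelet expansion of [4]. Neither construction supplies the Q-EP prediction formula. A different sequential non-Gaussian model appears in [14], and the formula is used as a pointwise surrogate in [30].

Contraction of wavelet priors is treated in [2] for $1\le q\le2$ and in [3] for Laplace priors in inverse problems. Tempered posteriors with $q<1$ are studied in [1]. For nonlinear collocation, [15] obtains Sobolev rates with Gaussian priors, up to a logarithm. Our contributions are the following:

1. We construct a process that obeys the Q-EP prediction formula along a sequence of points and has exactly the prescribed covariance.
2. We characterize Besov spaces by kriging errors and find the critical exponent $d/(\nu+d)$.
3. We prove minimax contraction of the resulting exact and variational PDE solvers on inhomogeneous classes.

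Section 2 constructs the process and Section 3 identifies its penalty. Section 4 gives the convergence theorem, which Section 5 applies to equations from [32]. Section 6 discusses limitations. The proofs are in the appendices.

## 2 Bayesian Modeling with Sequential Q-EP

### 2.1 Q-Exponential Distribution

**Definition 1** ([23]). The law $\text{q-ED}_N(\mu,\mathbf C)$ has density

$$\frac q2(2\pi)^{-N/2}|\mathbf C|^{-1/2}\,r^{(\frac q2-1)\frac N2}e^{-r^{q/2}/2},\qquad r=(\mathbf u-\mu)^\top\mathbf C^{-1}(\mathbf u-\mu).\tag{1}$$

Equivalently, it is the law of $\mu+|z|^{2/q-1}\mathbf C^{1/2}z$ for $z\sim\mathcal N(0,I_N)$.

The definition of Q-EP in [23, 32] requires $N^{1/q-1/2}(u(x_1),\dots,u(x_N))$ to follow $\text{q-ED}_N(0,\mathbf C)$ for every set of points, where $\mathbf C$ is the kernel matrix. The prediction formula says that a new value is q-ED, with the kriging mean as its center and the kriging covariance as its scale matrix. Both requirements meet classical obstructions; compare [20].

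**Proposition 2.1.** *Let $q\neq2$.*

*(i) For a strictly positive definite kernel on an infinite set, no process has the finite-dimensional laws above.*

*(ii) Two q-ED values with correlation $0<|\varrho|<1$ cannot obey the prediction formula in both orders.*

*Proof.* See Appendix B. □

Part (i) contradicts [23, Theorem 3.3], although it does not prevent computations in a fixed finite dimension. Part (ii) shows that an order must be chosen.

### 2.2 Sequential Prediction with Derivative Information

We work on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$. Fix $\nu>0$ and put $m=\nu+d/2$.

**Assumption 1.** *The kernel is*

$$\mathcal C(x,y)=\sum_{\omega\in2\pi\mathbb Z^d}a(\omega)^{-1}e^{i\omega\cdot(x-y)},\tag{2}$$

*where $a\in C^\infty(\mathbb R^d)$ is even, $a(\omega)\ge c(1+|\omega|)^{2m}$ for some $c>0$, and $|\partial^\gamma a(\omega)|\le C_\gamma(1+|\omega|)^{2m-|\gamma|}$ for all $\gamma$.*

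**Remark 1.** After a change of length unit, every Matérn kernel on a bounded domain is *exactly* the restriction of such a kernel (Section A.1).

Let $A$ be the Fourier multiplier with symbol $a$. The reproducing kernel Hilbert space of $\mathcal C$ is $H=H^m(\mathbb T)$, with inner product $\langle f,g\rangle_H=\langle Af,g\rangle$.

**Assumption 2.** *The nodes $x_1,x_2,\dots$ run from coarse to fine. That is, with $h_n=n^{-1/d}$, there is $\rho\ge1$ such that $\{x_1,\dots,x_n\}$ is $h_n/\rho$-separated and $\rho h_n$-dense in $\mathbb T$ for every $n$.*

A volume comparison shows that this holds for the maximin order, in which each node is as far as possible from its predecessors.

Fix an integer $0\le k<\nu$ and a set $\mathcal A\ni0$ of $D$ multi-indices of order at most $k$. Write $\tilde w=(\partial^\alpha w)_{\alpha\in\mathcal A}$. The pure derivatives used in [32] give $D=1+kd$, and values alone give $k=0$ and $D=1$.

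Partition the Gram matrix of $\tilde w(x_1),\dots,\tilde w(x_n)$ into the last block $n$ and the past $*$. The kriging mean, kriging covariance and *innovation* of $w\in C^k(\mathbb T)$ are

$$\begin{gathered}\mu_n(w)=\mathbf C_{n*}\mathbf C_{**}^{-1}(\tilde w(x_i))_{i<n},\qquad S_n=\mathbf C_{nn}-\mathbf C_{n*}\mathbf C_{**}^{-1}\mathbf C_{*n},\\ c_n(w)=S_n^{-1/2}\big(\tilde w(x_n)-\mu_n(w)\big)\in\mathbb R^D.\end{gathered}\tag{3}$$

For $n=1$ the past is empty and $\mu_1=0$.

**Definition 2.** Let $0<q\le2$ and $\varsigma^2=D/\mathbb E|z|^{4/q}$, where $z\sim\mathcal N(0,I_D)$. A *sequential Q-EP* is a random function $u\in C^k(\mathbb T)$ such that, for every $n$,

$$\tilde u(x_n)\mid\tilde u(x_1),\dots,\tilde u(x_{n-1})\ \sim\ \text{q-ED}_D\big(\mu_n(u),\varsigma^2S_n\big).\tag{4}$$

Equivalently, the innovations $\xi_n=c_n(u)$ are independent, with density

$$\pi(\xi)\propto|\xi|^{(q/2-1)D}e^{-b|\xi|^q},\qquad b=\varsigma^{-q}/2.\tag{5}$$

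The constant $\varsigma$ gives them identity covariance. Let $v_n\in H^D$ be the vector of Riesz representers of $c_n$. These vectors form the block Newton basis.

**Theorem 2.1 (Existence).** *Under Assumptions 1 and 2, the sequential Q-EP exists and is unique in law. It is given by $u=\sum_nv_n\cdot\xi_n$, which converges almost surely in $C^k$.*

*(i) It has mean zero and covariance $\mathcal C$. Given $\tilde u(x_1),\dots,\tilde u(x_M)$, its conditional mean and covariance at all points are those of kriging.*

*(ii) Its penalty is $\mathcal R_q(w)=\sum_n|c_n(w)|^q$, in the sense that for every $w\in C^k$,*

$$\lim_{\delta\to0}\lim_{\tau\to0}\tau^q\log\mathbb P\big(\|\tau u-w\|_{C^k}<\delta\big)=-b\,\mathcal R_q(w).\tag{6}$$

*The inner limit may be read as either an upper or a lower limit.*

*Proof.* See Appendix B. □

## 3 Besov Regularization

For $q=2$ the penalty is $\|w\|_H^2$, whatever the order of the nodes. To identify it for other $q$, we group the nodes into levels $\Lambda_j=\{n:2^{jd}\le n<2^{(j+1)d}\}$, $j\ge0$. Assumptions 1 and 2 remain in force throughout.

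**Theorem 3.1 (Besov Characterization).** *Let $0<p,r\le\infty$ and*

$$k+\frac dp<t<2\nu+\min\Big\{\frac dp-k,\ d\Big\}.\tag{7}$$

*Then for all $w\in C^k(\mathbb T)$, with both sides finite or infinite together,*

$$\|w\|_{B^t_{p,r}}\asymp\Big\|\Big(2^{j(t-\nu-d/p)}\big\|(c_n(w))_{n\in\Lambda_j}\big\|_{\ell^p}\Big)_{j\ge0}\Big\|_{\ell^r}.\tag{8}$$

*Every sequence with a finite right-hand side is the innovation sequence of exactly one $w\in C^k$.*

*Proof.* See Appendix B. □

In particular, the Newton basis is an unconditional basis of these spaces when $p,r<\infty$. The weights in (8) disappear when $t=\nu+d/p$, which leads to the answer to our question.

**Theorem 3.2 (Critical Exponent).** *Put $q_*=d/(\nu+d)$ and $s=\nu+d/q$.*

*(i) If $q_*<q\le2$, then $\mathcal R_q(w)\asymp\|w\|^q_{B^s_{q,q}}$ for all $w\in C^k(\mathbb T)$.*

*(ii) If $0<q\le q_*$, then $\mathcal R_q(w)=\infty$ for every nonzero $w\in C^\infty(\mathbb T)$.*

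*Proof.* See Appendix B. □

**Remark 2.** Neither the space nor the threshold depends on the nodes or on the derivatives included. Since $q_*<1$, the usual choice $q=1$ always gives Besov regularization. In the notation $\tau_q(s)=s/d+1/2-1/q$ of [32], the relation between $s$ and the kernel is $\tau_q(s)=m/d$.

## 4 Convergence Theorem

Let $\Omega$ be a domain whose closure lies in $(0,1)^d\subset\mathbb T$. As in [32], we combine the differential and boundary operators into $\mathcal P(u)(x)=P(x,\tilde u(x))$, $x\in\bar\Omega$. We observe

$$Y_i=\mathcal P(u^\dagger)(X_i)+W_i,\qquad X_i\sim\lambda,\quad W_i\sim\mathcal N(0,1),\quad i\le N,\tag{9}$$

where $\lambda$ is a probability measure on $\bar\Omega$ and all $X_i,W_i$ are independent. The squared Hellinger distance for one observation is

$$d_H^2(u,w)=2\int\big(1-e^{-|\mathcal P(u)-\mathcal P(w)|^2/8}\big)\,d\lambda.$$

**Assumption 3.** *$P$ is measurable and bounded on bounded sets. For some $\kappa\ge0$ and all $u,w\in C^k(\mathbb T)$,*

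$$\|\mathcal P(u)-\mathcal P(w)\|_{L^2(\lambda)}\le C(1+\|u\|_{C^k}+\|w\|_{C^k})^\kappa\|u-w\|_{H^k}.\tag{10}$$

If $\kappa=0$, we extend $\mathcal P$ to $H^k$ by continuity.

The prior $\Pi$ is the law of $\tau_N\sum_nv_n\cdot\xi_n$. Let $\mathcal Q_M$ consist of the laws under which the $\xi_n$ are independent and retain their prior distribution for $n>M$. This is a sparse mean-field family with inducing points $x_1,\dots,x_M$. Let $\hat Q$ be any measurable data-dependent law with

$$\mathrm{KL}\big(\hat Q\,\|\,\Pi(\cdot\mid X,Y)\big)\le1+\inf_{Q\in\mathcal Q_M}\mathrm{KL}\big(Q\,\|\,\Pi(\cdot\mid X,Y)\big).$$

Both the exact posterior and the variational solution qualify.

**Theorem 4.1 (Posterior Contraction).** *Let Assumptions 1–3 hold, with $q_*<q\le2$ and $s=\nu+d/q$. Consider either of the following cases:*

*(a) $t=s$, and $\mathcal U$ is a ball in $B^s_{q,q}$.*

*(b) $\kappa=0$, and $\mathcal U$ is a ball in $B^t_{p,\infty}$, where $q<p\le2$ and $k+(s-k)\frac{1/p-1/2}{1/q-1/2}<t<s$.*

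*Put $R=N^{1/(2(t-k)+d)}$ and choose*

$$\varepsilon_N=R^{-(t-k)},\qquad\tau_N=R^{\nu-t},\qquad M\ge R^{d(s-k)/(m-k)}.\tag{11}$$

*Then for every $\eta>0$ there is $L$ such that*

$$\liminf_{N\to\infty}\inf_{u^\dagger\in\mathcal U}\mathbb E_{u^\dagger}\hat Q\big(d_H(u,u^\dagger)\le L\varepsilon_N\big)\ge1-\eta.$$

*In case (a), the same holds for the event that $\|u\|_{C^k}\le L$ and $\|\mathcal P(u)-\mathcal P(u^\dagger)\|_{L^2(\lambda)}\le L\varepsilon_N$.*

*Proof.* See Appendix B. □

Here balls are centered at zero. In case (a) one can take $M=o(N)$, because $m-k>d/2$. For comparison, we adapt the standard lower bounds of [3, 11] to model (9).

**Proposition 4.1.** *In case (a), measure the error in $H^k(\Omega')$ for a ball $\Omega'\Subset\Omega$.*

*(i) The minimax squared risk over $\mathcal U$ is at least $c\,\varepsilon_N^2$.*

*(ii) Suppose $\mathcal P$ is linear. If the posteriors of any sequence of Gaussian priors on $C^k$ contract uniformly over $\mathcal U$ at radius $\delta_N$, then $\delta_N\gtrsim N^{-(m-k)/(2(m-k)+d)}$.*

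*Proof.* See Appendix B. □

**Remark 3.** For $q<2$ we have $s>m$, so the gain over every Gaussian prior is a power of $N$. The best rate stated in [32, Remark 3], for a different likelihood, has the exponent in (ii) when $q^\dagger=q$ and $\tilde u^\dagger$ has smoothness $s^\dagger=s-k$.

## 5 Examples

Let $\Omega$ be convex, let $k=2$, and let $\lambda$ be the average of the normalized volume and surface measures. By the trace theorem, Assumption 3 holds for second-order polynomial differential operators with Dirichlet data. This includes the nonlinear forward operators considered in [32].

### 5.1 Eikonal and Nonlinear Elliptic Equations

Take $\vartheta_0>0$, $\vartheta_1\in\mathbb R$ and a nondecreasing polynomial $g$, and set

$$\mathcal P(u)=-\vartheta_0\Delta u+\vartheta_1|\nabla u|^2+g(u)\ \text{ in }\Omega,\qquad\mathcal P(u)=u\ \text{ on }\partial\Omega.\tag{12}$$

**Corollary 5.1.** *For (12), the conclusion of Theorem 4.1(a) holds for the event $\|u-u^\dagger\|_{L^2(\Omega)}+\|u-u^\dagger\|_{H^2(\Omega')}\le L\varepsilon_N$. The rate in $H^2(\Omega')$ is minimax.*

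*Proof.* See Appendix B. □

The main experiments in [32] use $d=2$ and $\nu=5/2$, for which $q_*=4/9$. Table 1 gives the resulting rates.

Table 1: Rates for the Matérn-5/2 kernel in the plane. The last column refers to linear equations.

| $q$ | Class of $u^\dagger$ | Sequential Q-EP | Inducing points | Gaussian lower bound |
|---|---|---|---|---|
| $2$ | $H^{7/2}$ | $N^{-3/10}$ | $N^{2/5}$ | $N^{-3/10}$ |
| $1$ | $B^{9/2}_{1,1}$ | $N^{-5/14}$ | $N^{10/21}$ | $N^{-3/10}$ |
| $1/2$ | $B^{13/2}_{1/2,1/2}$ | $N^{-9/22}$ | $N^{6/11}$ | $N^{-3/10}$ |

### 5.2 A Source with Jumps

Consider $-u''=f$ on an interval, with $f$ of bounded variation. The solution extends to an element of $B^3_{1,\infty}$. With $\nu=5/2$ and $q=1/2>q_*=2/7$, Theorem 4.1(b) applies for $p=1$ and $17/6<t<9/2$. Taking $t=3$ gives the Hellinger rate $N^{-1/3}$.

## 6 Conclusion

Applied from coarse to fine, the Q-EP prediction formula defines a process with the prescribed covariance. That process has a Besov penalty exactly when $q>d/(\nu+d)$.

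There are several limitations. The predictive law is guaranteed to be q-ED only at the next node; elsewhere we identify its mean and covariance. The nodes fill a torus around $\Omega$, and we do not treat nodes confined to $\bar\Omega$. The amplitude in (11) depends on the smoothness class. Finally, Theorem 4.1 concerns Gaussian observation noise and does not analyze the linearized algorithm of [32].

## References

[1] S. Agapiou, I. Castillo, and P. Egels. Leveraging tails for adaptation. arXiv:2606.20480, 2026.

[2] S. Agapiou, M. Dashti, and T. Helin. Rates of contraction of posterior distributions based on p-exponential priors. *Bernoulli*, 27, 2021.

[3] S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*, 30, 2024.

[4] M. Bachmayr, A. Cohen, and G. Migliorati. Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. *J. Fourier Anal. Appl.*, 24, 2018.

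[5] D. Bolin. Spatial Matérn fields driven by non-Gaussian noise. *Scand. J. Stat.*, 41, 2014.

[6] F. Brezzi. On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers. *RAIRO Anal. Numér.*, 8, 1974.

[7] Y. Chen, B. Hosseini, H. Owhadi, and A. M. Stuart. Solving and learning nonlinear PDEs with Gaussian processes. *J. Comput. Phys.*, 447, 2021.

[8] Z. Ciesielski, G. Kerkyacharian, and B. Roynette. Quelques espaces fonctionnels associés à des processus gaussiens. *Studia Math.*, 107, 1993.

[9] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34, 1973.

[10] D. L. Donoho. Interpolating wavelet transforms. Technical report, Stanford University, 1992.

[11] D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 26, 1998.

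[12] D. E. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press, 1996.

[13] M. Frazier and B. Jawerth. A discrete transform and decompositions of distribution spaces. *J. Funct. Anal.*, 93, 1990.

[14] P. Fu, Y. Dong, and J. Z. Huang. Nearest-neighbor non-Gaussian processes for geostatistical modeling. arXiv:2608.22422, 2026.

[15] S. Gaudlitz and S. Wang. Bernstein–von Mises theorems for Bayesian probabilistic numerics. arXiv:2609.04124, 2026.

[16] S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 28, 2000.

[17] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[18] T. Hangelbroek, F. J. Narcowich, and J. D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.*, 42, 2010.

[19] S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 7, 1990.

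[20] Y. Kano. Consistency property of elliptical probability density functions. *J. Multivariate Anal.*, 51, 1994.

[21] M. Lassas, E. Saksman, and S. Siltanen. Discretization-invariant Bayesian inversion and Besov space priors. *Inverse Probl. Imaging*, 3, 2009.

[22] M. Lassas and S. Siltanen. Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems*, 20, 2004.

[23] S. Li, M. O'Connor, and S. Lan. Bayesian learning via Q-exponential process. *NeurIPS*, 2023.

[24] H. N. Mhaskar, F. J. Narcowich, J. Prestin, and J. D. Ward. $L^p$ Bernstein estimates and approximation by spherical basis functions. *Math. Comp.*, 79, 2010.

[25] S. Müller and R. Schaback. A Newton basis for kernel spaces. *J. Approx. Theory*, 161, 2009.

[26] F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 74, 2005.

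[27] H. Owhadi and C. Scovel. *Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization*. Cambridge University Press, 2019.

[28] K. Ray and B. Szabó. Variational Bayes for high-dimensional linear regression with sparse priors. *J. Amer. Statist. Assoc.*, 117, 2022.

[29] F. Schäfer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, 19, 2021.

[30] R. C. Suwandi, Z. Lin, F. Yin, and A. M. Zoubir. Robust Bayesian optimization with Q-exponential surrogates. arXiv:2609.32775, 2026.

[31] H. Triebel. *Function Spaces and Wavelets on Domains*. European Mathematical Society, 2008.

[32] G. Yu and S. Lan. Solving and learning partial differential equations with variational Q-exponential processes. *NeurIPS*, 2025.

[33] F. Zhang and C. Gao. Convergence rates of variational posterior distributions. *Ann. Statist.*, 48, 2020.

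# Technical Appendices

**Notations:** Constants in $\lesssim$ and $\asymp$ may depend on the kernel, $\rho$, $\mathcal A$, $\mathcal P$, $\mathcal U$ and fixed exponents. They do not depend on scales, indices or $N$. A family of points is *$h$-sparse* if every ball of radius $h$ contains $O(1)$ of them.

## A Calculations

### A.1 Matérn Kernels

We use the truncation of [4]. Let $K$ be a Matérn covariance function on $\mathbb R^d$. Let $\chi$ be smooth and even, equal to 1 on the unit ball and supported in the ball of radius 2. Put $K_L=K\chi(\cdot/L)$.

Away from zero, $K$ is smooth with exponentially decaying derivatives, so $K-K_L\to0$ in the Schwartz space as $L\to\infty$. For large $L$, therefore, $\hat K_L\ge\hat K/2$ and $|\partial^\gamma\hat K_L|\lesssim(1+|\omega|)^{-2m-|\gamma|}$. The $4L$-periodization of $K_L$ equals $K$ on $|x|\le L$. Rescaled to period one, it satisfies Assumption 1 with $a(\omega)=(4L)^d/\hat K_L(\omega/(4L))$.

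### A.2 Smoothing at a Given Scale

Fix $\beta\in(d,2m)$ and let $0<h\le1$. The rescaled symbol $a_h(\omega)=h^{2m}a(\omega/h)$ satisfies

$$|\partial^\gamma(a_h^{\pm1})(\omega)|\lesssim(h+|\omega|)^{\pm2m-|\gamma|}.\tag{13}$$

The operator $G=(1+h^{2m}A)^{-1/2}$ maps $L^2$ onto $H$. For $f=Gz$ and $f'=Gz'$,

$$\|z\|_2^2=\|f\|_2^2+h^{2m}\|f\|_H^2,\qquad h^{2m}\langle f,f'\rangle_H=\langle(1-G^2)z,z'\rangle_2.\tag{14}$$

For $|\alpha|\le k$, let $g_\alpha$ be the inverse Fourier transform on $\mathbb R^d$ of $(i\omega)^\alpha(1+a_h)^{-1/2}$. For periodic $z$, define

$$Tz(x)=\sum_{|\alpha|\le k}\int_{\mathbb R^d}|g_\alpha(y)|(1+|y|)^\beta|z(x-hy)|\,dy.$$

**Lemma A.1.** *We have $h^{|\alpha|}\partial^\alpha Gz(x)=\int g_\alpha(y)z(x-hy)\,dy$ and $\|Tz\|_2\lesssim\|z\|_2$. For every $h$-sparse family $(y_i)$, we also have $h^d\sum_iTz(y_i)^2\lesssim\|z\|_2^2$.*

*Proof.* Since $m-k>d/2$, Plancherel's identity gives $\|g_\alpha\|_{L^2(\mathbb R^d)}\lesssim1$.

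Subtract from $\hat g_\alpha$ the function $(i\omega)^\alpha\chi(\omega)$, whose inverse transform is a fixed Schwartz function. By (13), the derivatives of order $\gamma$ of the remainder are $O((h+|\omega|)^{2m-|\gamma|})$. Split the remainder into smooth dyadic pieces on which $h+|\omega|\asymp r$. Integration by parts bounds the inverse transform of each piece by $C_Lr^{2m+d}(1+r|y|)^{-L}$ for every $L$. Summing over $r$ gives $|g_\alpha(y)|\lesssim|y|^{-d-2m}$. Hence

$$\sum_{l\in\mathbb Z^d}A_l\lesssim1,\qquad A_l:=(1+|l|)^\beta\sum_\alpha\|g_\alpha\|_{L^2(l+[0,1]^d)}.$$

Minkowski's inequality now gives the bound on $\|Tz\|_2$. By Cauchy–Schwarz,

$$h^{d/2}Tz(y_i)\lesssim\sum_lA_l\,\|z\|_{L^2(y_i-h(l+[0,1]^d))}.$$

For fixed $l$ these cubes have bounded overlap, which gives the sampling bound. The convolution formula holds for trigonometric polynomials and extends by continuity. □

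The next estimate is a standard inequality for scattered zeros [26]. We include a proof that covers all real $m>d/2$.

**Lemma A.2.** *If $f\in H$ vanishes at $x_1,\dots,x_{n-1}$, then $\|f\|_2\lesssim h_n^m\|f\|_H$ and $\|f\|_{H^k}\lesssim h_n^{m-k}\|f\|_H$.*

*Proof.* The case $n=1$ is trivial. Otherwise put $h=h_n$. The closed balls $B_i=B(x_i,2\rho h)$, $i<n$, cover $\mathbb T$. Lemma A.1 and (14) give, for any $F\in H$,

$$h^d\sum_i\sup_{B_i}|F|^2\lesssim\|F\|_2^2+h^{2m}\|F\|_H^2.$$

Write $f=f_1+f_2$, where $f_1$ contains the frequencies $|\omega|\le\theta/h$ and $0<\theta\le1$. Since $f(x_i)=0$, on $B_i$ we have $|f|\le2\rho h\sup_{B_i}|\nabla f_1|+2\sup_{B_i}|f_2|$. Applying the display to $\nabla f_1$ and to $f_2$ yields

$$\|f\|_2\le C\theta\|f\|_2+C\theta^{-m}h^m\|f\|_H.$$

Take $\theta$ small. The second bound follows by interpolation. □

### A.3 Localization of the Newton Basis

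Let $V_n\subset H$ be spanned by the representers of $\partial^\alpha f(x_i)$, for $i\le n$ and $\alpha\in\mathcal A$. These functionals are continuous because $k<\nu$, and they are linearly independent. Formula (3) is their block Gram–Schmidt orthonormalization. Thus the components of $v_n$ form an orthonormal basis of $V_n\ominus V_{n-1}$.

If $w\in C^k$ has $c_n(w)=0$ for all $n$, induction gives $\tilde w(x_n)=0$ for all $n$, so $w=0$. Hence innovations determine a function, and the components of all the $v_n$ form an orthonormal basis of $H$.

**Lemma A.3.** *Let $h=h_n$. For $|\alpha|\le k$ and $f\in C^k$,*

$$|\partial^\alpha v_n(x)|\lesssim h^{\nu-|\alpha|}\big(1+|x-x_n|/h\big)^{-\beta},\tag{15}$$

$$|c_n(f)|\lesssim h^{-\nu}\sum_{i\le n}\big(1+|x_i-x_n|/h\big)^{-\beta}\sum_{\alpha\in\mathcal A}h^{|\alpha|}|\partial^\alpha f(x_i)|.\tag{16}$$

*Proof.* We write kriging as a uniformly invertible saddle-point system and conjugate it by a slowly varying weight, following the idea of [9, 19].

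*Step 1: invertibility.* Define $E:L^2\to\mathbb R^{nD}$ by $(Ez)_{i\alpha}=h^{d/2+|\alpha|}\partial^\alpha Gz(x_i)$, and put

$$\mathcal M=\begin{pmatrix}1-G^2&E^*\\E&0\end{pmatrix}.$$

Lemma A.1 gives $\|E\|\lesssim1$. By Lemma A.2 and (14), $1-G^2$ is uniformly coercive on $\ker E$.

To construct a right inverse of $E$, choose smooth functions $\chi_\alpha$ supported in $B(0,1/(3\rho))$ and equal to $x^\alpha/\alpha!$ near zero. Given $y\in\mathbb R^{nD}$, put $f=h^{-d/2}\sum y_{i\alpha}\chi_\alpha((\cdot-x_i)/h)$. Then $EG^{-1}f=y$. The supports for different $i$ are disjoint, so

$$\|G^{-1}f\|_2^2\lesssim\sum_{|\gamma|\le\lceil m\rceil}h^{2|\gamma|}\|\partial^\gamma f\|_2^2\lesssim|y|^2.$$

Coercivity on the kernel and a bounded right inverse are the hypotheses of Brezzi's theorem [6]. It gives $\|\mathcal M^{-1}\|\lesssim1$.

*Step 2: weights.* Let $\psi(x)=(1+\theta|x-x_n|/h)^\beta$, where $0<\theta\le1$. The triangle inequality and convexity give

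$$\Big|\Big(\frac{\psi(x)}{\psi(x-hy)}\Big)^{\pm1}-1\Big|\le(1+\theta|y|)^\beta-1\le\theta(1+|y|)^\beta.$$

Let $\Psi$ multiply functions by $\psi$ and the $i$-th block of a vector by $\psi(x_i)$. By Lemma A.1, conjugating $G$ or $E$ by $\Psi^{\pm1}$ changes it by $O(\theta)$ in norm. The same then holds for $G^2$ and $E^*$, so $\|\Psi\mathcal M\Psi^{-1}-\mathcal M\|\lesssim\theta$. Fix $\theta$ small, independently of $n$. A Neumann series gives $\|\Psi\mathcal M^{-1}\Psi^{-1}\|\lesssim1$.

*Step 3: the basis functions.* Let $v=Gz$ be a component of $v_n$. Since $v\perp V_{n-1}$, we have $\tilde v(x_i)=0$ for $i<n$. Thus $\|z\|_2\lesssim h^m$ by Lemma A.2. The vector $y=Ez$ is supported on block $n$, so $\Psi y=y$ and $|y|\lesssim h^m$.

Since $v\in V_n$, there are coefficients $\zeta_{i\alpha}$ with $\langle v,f\rangle_H=\sum\zeta_{i\alpha}h^{|\alpha|}\partial^\alpha f(x_i)$ for all $f\in H$. By (14), this means

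$$\mathcal M(z,-h^{2m-d/2}\zeta)=(0,y).$$

Step 2 gives $\|\psi z\|_2+h^{2m-d/2}|\Psi\zeta|\lesssim h^m$. The bound on $\zeta$ proves (16), because $m-d/2=\nu$. Finally, Lemma A.1 at a single point gives

$$\psi(x)h^{|\alpha|}|\partial^\alpha v(x)|\le T(\psi z)(x)\lesssim h^{-d/2}\|\psi z\|_2\lesssim h^\nu,$$

which is (15). □

Summing (15) over one level, we obtain

$$\sup_x\sum_{n\in\Lambda_j}|\partial^\alpha v_n(x)|\lesssim2^{-j(\nu-k)},\qquad|\alpha|\le k.\tag{17}$$

## B Proofs

*Proof of Proposition 2.1.* (i) Normalize $\mathcal C(x_1,x_1)=1$. Under the $N$-point law, $u(x_1)$ is distributed as $(|z|^2/N)^{1/q-1/2}z_1$, which converges to $\mathcal N(0,1)$. Consistency would force the one-point law, that of $|z_1|^{2/q-1}z_1$, to be standard normal. Comparing the probabilities of $[-2,2]$ gives $q=2$.

(ii) With unit variances, the first order gives $U=\xi_1$ and $U'=\varrho\xi_1+\sqrt{1-\varrho^2}\,\xi_2$, where $\xi_1,\xi_2$ are independent and q-ED. The reverse order makes $U'$ independent of

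$$U-\varrho U'=(1-\varrho^2)\xi_1-\varrho\sqrt{1-\varrho^2}\,\xi_2.$$

By the Darmois–Skitovich theorem, a variable with nonzero coefficients in two independent linear forms of independent variables is Gaussian. Hence $q=2$. □

*Proof of Theorem 2.1.* Take independent $\xi_n$ with density (5). For every $r\ge1$, the $L^r(\mathbb P)$ norm of $\max_{\Lambda_j}|\xi_n|$ is $O(2^{jd/r})$. By (17) with $r$ large, $u=\sum v_n\cdot\xi_n$ converges almost surely in $C^k$, and $\|u\|_{C^k}$ has all moments. Orthonormality gives $c_n(u)=\xi_n$, which is (4). The law is unique because evaluations at the nodes generate the Borel sets of $C^k$.

(i) The first $M$ blocks $\tilde u(x_i)$ and $\xi_1,\dots,\xi_M$ determine each other. The conditional mean is therefore $\sum_{n\le M}v_n\cdot c_n(u)$. The conditional covariance is

$$\sum_{n>M}v_n(x)\cdot v_n(y)=\mathcal C(x,y)-\sum_{n\le M}v_n(x)\cdot v_n(y).$$

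These are the kriging formulas, and $M=0$ gives the unconditional statement.

(ii) From (5), for $c\in\mathbb R^D$ and $r>0$,

$$\tau^q\log\mathbb P(|\tau\xi-c|<r)\to-b(|c|-r)_+^q.$$

The event in (6) implies $|\tau\xi_n-c_n(w)|<C_M\delta$ for $n\le M$. Independence gives the upper bound after letting $\tau\to0$, $\delta\to0$ and $M\to\infty$ in turn.

For the lower bound, assume $\mathcal R_q(w)<\infty$. By (17), the Newton series of $w$ converges to $w$ in $C^k$. Choose $M$ so that its tail has norm below $\delta/3$. The tail of $\tau u$ has norm below $\delta/3$ with probability tending to one, independently of the first $M$ innovations. It then suffices to require $|\tau\xi_n-c_n(w)|<r$ for $n\le M$ and a small fixed $r$. The display gives a lower limit of at least $-b\mathcal R_q(w)$. □

*Proof of Theorem 3.1.* We compare the Newton basis with wavelets by almost diagonal estimates, in the manner of [13]. Condition (7) implies $d/p<2m$, so we may fix $\beta\in(\max\{d,d/p\},2m)$. Put $\sigma=t-\nu-d/p$.

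*Step 1: wavelets.* Take periodized Daubechies wavelets $\phi_I$, $I\in\Delta_l$, $l\ge0$, of sufficiently high order. Normalize them so that the functions $2^{ld/2}\phi_I$ form an orthonormal basis, with the constant included in $\Delta_0$. Their centers $y_I$ are $2^{-l}$-sparse. Put

$$e_I=2^{-l\nu}\phi_I,\qquad e_I'=2^{l(\nu+d)}A^{-1}\phi_I.$$

For $w=\sum w_Ie_I$, the wavelet characterization [31, Section 1.3] reads

$$\|w\|_{B^t_{p,r}}\asymp\big\|\big(2^{l\sigma}\|(w_I)_{I\in\Delta_l}\|_{\ell^p}\big)_l\big\|_{\ell^r}.$$

Moreover, $w_I=\langle w,e_I'\rangle_H$ for $w\in H$. The two changes of basis thus have entries $\langle v_n,e_I\rangle_H$ and $\langle v_n,e_I'\rangle_H$.

Both $e=e_I$ and $e=e_I'$ satisfy, for $|\alpha|\le k$,

$$2^{l(\nu-|\alpha|)}|\partial^\alpha e(x)|+2^{-l(\nu+d)}|Ae(x)|\lesssim(1+2^l|x-y_I|)^{-\beta}.\tag{18}$$

Indeed, the transform $\hat\phi$ of a mother wavelet vanishes to high order at zero and decays to high order, together with its derivatives. By (13) with $h=2^{-l}$, the functions $\omega^\alpha a_h^{\pm1}\hat\phi$ have $\lceil\beta\rceil$ derivatives bounded in $L^1$, uniformly in $l$. Fourier inversion and periodization give (18). The constant function satisfies (18) trivially.

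*Step 2: matrix blocks.* For two $h$-sparse families, the matrix with entries $(1+|y-y'|/h)^{-\beta}$ is uniformly bounded on $\ell^p$. This follows from Schur's test if $p\ge1$, and from the $p$-triangle inequality and $\beta p>d$ if $p<1$.

Let $n\in\Lambda_j$ and $I\in\Delta_l$. If $l\ge j$, then (16) and (18) give

$$|\langle v_n,e\rangle_H|\lesssim2^{-(l-j)(\nu-k)}\sum_{i<2^{(j+1)d}}(1+2^j|x_n-x_i|)^{-\beta}(1+2^l|x_i-y_I|)^{-\beta}.$$

The sum is a product of two matrices of the preceding kind, at scales $2^{-j}$ and $2^{-l}$. So this block and its transpose have $\ell^p$ norm $O(2^{-(l-j)(\nu-k)})$.

If $l\le j$, then (15) and (18) give

$$|\langle v_n,e\rangle_H|=\Big|\int v_n\,Ae\Big|\lesssim2^{-(j-l)(\nu+d)}(1+2^l|x_n-y_I|)^{-\beta}.$$

For the last inequality, split the integral according to whether $|x-x_n|\le|x_n-y_I|/2$ and use $\beta>d$. Now group the nodes of $\Lambda_j$ by cubes of side $2^{-l}$. Each cube contains $O(2^{(j-l)d})$ of them. The block therefore has norm at most a constant times

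$$\begin{aligned}&2^{-(j-l)(\nu+d-d/p)}&&\text{from }\ell^p(\Delta_l)\text{ to }\ell^p(\Lambda_j),\\&2^{-(j-l)(\nu+d-d(1-1/p)_+)}\le2^{-(j-l)\nu}&&\text{from }\ell^p(\Lambda_j)\text{ to }\ell^p(\Delta_l).\end{aligned}$$

*Step 3: summation.* Insert the weights $2^{j\sigma}$ and $2^{l\sigma}$. The blocks from wavelet coefficients to innovations decay geometrically in $|j-l|$ if

$$-(\nu-k)<\sigma<\nu+d-d/p.$$

The blocks in the other direction do so if $-\nu<\sigma<\nu-k$. Together these conditions are exactly (7). Both matrices are thus bounded on the weighted space $\ell^r(\ell^p)$.

Finally, $\sigma+\nu-k>0$. By (17) and (18), a series in either basis whose coefficients have finite weighted norm converges in $C^k$. Its coefficients in the other basis may therefore be computed term by term. Since innovations determine a function, both assertions follow. □

*Proof of Theorem 3.2.* (i) Take $p=r=q$ and $t=s$ in Theorem 3.1. Since $k<\nu$, condition (7) reduces to $\nu+d/q<2\nu+d$, that is, $q>q_*$.

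(ii) Suppose $w$ is smooth and $\mathcal R_q(w)<\infty$. Then $\sum|c_n(w)|^{q_*}<\infty$. Put $f=Aw$. By (15), $|c_n(w)|=|\int v_nf|\lesssim h_n^{\nu+d}$, with constants now depending on $w$. Since $(\nu+d)(1-q_*)=\nu$,

$$\sum_nh_n^{-\nu}|c_n(w)|\lesssim\sum_n|c_n(w)|^{q_*}<\infty.\tag{19}$$

Fix $0<\theta<1/(3\rho)$. Choose a smooth $\chi_M:\mathbb T\to[0,1]$ that equals one near $x_1,\dots,x_M$, is supported within distance $\theta h_M$ of these nodes, and satisfies $|\partial^\alpha\chi_M|\lesssim(\theta h_M)^{-|\alpha|}$.

Put $f_M=f(1-\chi_M)$. Then $c_n(f_M)=0$ for $n\le M$. For $n>M$, (16) gives $|c_n(f_M)|\lesssim\theta^{-k}h_n^{-\nu}$. By Parseval's identity and (19),

$$\int f^2(1-\chi_M)=\langle w,f_M\rangle_H\lesssim\theta^{-k}\sum_{n>M}h_n^{-\nu}|c_n(w)|\longrightarrow0\quad(M\to\infty).$$

The support of $\chi_M$ has volume $O(\theta^d)$, so $\|f\|_2^2\lesssim\theta^d\|f\|_\infty^2$. Letting $\theta\to0$ gives $f=0$, and hence $w=0$. □

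*Proof of Theorem 4.1.* For $q<2$ the density (5) has a pole and is not log-concave, so we estimate the prior directly. Write $\varepsilon=\varepsilon_N$ and $\tau=\tau_N$, and choose an integer $J$ with $2^J\asymp R$. Note that $N\varepsilon^2=R^d$ and $\tau R^{-(\nu-k)}=\varepsilon$.

*Step 1: approximation.* There is a function $w$ with

$$\|w-u^\dagger\|_{H^k}\lesssim\varepsilon,\qquad\|w\|_{B^s_{q,q}}\lesssim R^{s-t}.\tag{20}$$

In case (a), take $w=u^\dagger$. In case (b), write $u^\dagger=\sum2^{-lt}z_I\phi_I$, where $2^{-ld}\sum_{\Delta_l}|z_I|^p\lesssim1$. We form $w$ by keeping some of the terms. Up to constants, a dropped term contributes $\mathsf d_I$ to $\varepsilon^{-2}\|w-u^\dagger\|_{H^k}^2$, and a kept term contributes $\mathsf k_I$ to $R^{-(s-t)q}\|w\|_{B^s_{q,q}}^q$, where

$$\mathsf d_I=2^{-ld}2^{-2(l-J)(t-k)}z_I^2,\qquad\mathsf k_I=2^{-ld}2^{(l-J)(s-t)q}|z_I|^q.$$

Keep all terms with $l\le J$. Their contributions sum to $O(1)$, because $q<p$ and $t<s$. For $l>J$, choose the cheaper option. Defining $\theta$ by $p=2(1-\theta)+q\theta$, we have

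$$\min(\mathsf d_I,\mathsf k_I)\le\mathsf d_I^{1-\theta}\mathsf k_I^\theta=2^{-ld}|z_I|^p\,2^{(l-J)[\theta q(s-k)-p(t-k)]}.$$

The bracket is negative, since $\theta q/p=(1/p-1/2)/(1/q-1/2)$. This proves (20).

By Theorem 3.2, the rescaled innovations $\bar c_n=c_n(w)/\tau$ satisfy $\sum|\bar c_n|^q\lesssim R^d$.

*Step 2: a trial distribution.* Put $r_j=2^{-(J-j)(\nu-k+1)}$ for $j\le J$ and $r_j=K(j-J)^{1/q}$ for $j>J$. Since $\mathbb Ee^{3b|\xi|^q/4}<\infty$, we can fix $K\ge2$ so that

$$\mathbb E\big[e^{b|\xi|^q/2};\,|\xi|>r_j/2\big]\le2^{-(d+1)(j-J)},\qquad j>J.\tag{21}$$

These radii satisfy

$$\tau\sum_j2^{-j(\nu-k)}r_j\lesssim\varepsilon.\tag{22}$$

For $n\in\Lambda_j$, let $\mathcal E_n=\{|\xi_n-\bar c_n|\le r_j\}$. The bound $\pi(\xi)\gtrsim e^{-2b|\xi|^q}$ gives

$$-\log\mathbb P(\mathcal E_n)\lesssim1+(J-j)_++|\bar c_n|^q.$$

We use this when $j\le J$ or $|\bar c_n|>1$. For all other $n$, (21) gives $-\log\mathbb P(\mathcal E_n)\lesssim2^{-(d+1)(j-J)}$. Altogether, $\sum_n-\log\mathbb P(\mathcal E_n)\lesssim R^d$.

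Let $Q_0$ be the prior conditioned on $\mathcal E_1,\dots,\mathcal E_M$. Then $Q_0\in\mathcal Q_M$ and $\mathrm{KL}(Q_0\|\Pi)\lesssim R^d$. With $w_M=\sum_{n\le M}v_n\cdot c_n(w)$, write

$$u-w=\tau\sum_{n\le M}v_n\cdot(\xi_n-\bar c_n)+\tau\sum_{n>M}v_n\cdot\xi_n-(w-w_M).$$

We bound the three terms under $Q_0$.

- The first is $O(\varepsilon)$ in $C^k$, by (17) and (22).
- At each point, the derivatives of the second up to order $k$ have $L^4(Q_0)$ norm $O(\tau M^{-(\nu-k)/d})$, by (17). This is $O(\varepsilon)$, since $s\ge m$ implies $M\ge R^d$.
- The third vanishes at $x_1,\dots,x_M$, and its $H$ norm is at most $\mathcal R_q(w)^{1/q}\lesssim R^{s-t}$. By Lemma A.2 and (11), it is $O(\varepsilon)$ in $H^k$.

Thus $\int\|u-u^\dagger\|_{H^k}^4\,dQ_0\lesssim\varepsilon^4$. In case (a) we also have $\tau\le1$ and $\sup_n|c_n(w)|\lesssim1$, so every moment of $\|u\|_{C^k}$ under $Q_0$ is bounded uniformly in $N$. In both cases, (10) and Cauchy–Schwarz give

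$$\int\|\mathcal P(u)-\mathcal P(u^\dagger)\|_{L^2(\lambda)}^2\,dQ_0\lesssim\varepsilon^2.\tag{23}$$

*Step 3: a sieve and tests.* For $n\in\Lambda_j$, let $\xi_n'=\xi_n$ if $j\le J$ or $|\xi_n|>r_j$, and let $\xi_n'=0$ otherwise. Under the prior, independence and (21) give

$$\mathbb E\exp\Big(\frac b2\sum_n|\xi_n'|^q\Big)\le e^{CR^d}.$$

For any $B>0$ there is therefore $L_1$ such that $\Theta=\{\sum|\xi_n'|^q\le L_1R^d\}$ satisfies $\Pi(\Theta^c)\le e^{-BR^d}$. By Theorem 3.1, (17) and (22), every $u\in\Theta$ is a sum $u_1+u_2$ with

$$\|u_1\|_{B^s_{q,q}}\le C_BR^{s-t},\qquad\|u_2\|_{C^k}\lesssim\varepsilon.$$

In case (a), it follows that $\Theta$ is bounded in $C^k$, uniformly in $N$.

Since $s-k>d/q-d/2$, the unit ball of $B^s_{q,q}$ can be covered by $2^n$ balls of radius $O(n^{-(s-k)/d})$ in $H^k$ [12, Section 3.3]. Take $n=\lceil R^d\rceil$. By (10), $\Theta$ is covered by $2^n$ Hellinger balls of radius $C_B'\varepsilon$.

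The Hellinger testing theorem [16, Theorem 7.1] then gives, for $L$ large enough, tests $\varphi$ with $\mathbb E_{u^\dagger}\varphi\to0$ and $\mathbb E_u(1-\varphi)\le e^{-BR^d}$ whenever $u\in\Theta$ and $d_H(u,u^\dagger)>L\varepsilon$.

*Step 4: conclusion.* We use the variational argument of [28, 33]. Let $\ell(u)$ be the log-likelihood ratio against $u^\dagger$, and put

$$Z=\int e^\ell\,d\Pi,\qquad F=\mathrm{KL}(Q_0\|\Pi)-\int\ell\,dQ_0.$$

Then $\mathcal K:=\mathrm{KL}(Q_0\|\Pi(\cdot\mid X,Y))=F+\log Z\ge0$. Step 2 gives $\mathbb EF\lesssim R^d$, and $\mathbb EZ=1$. Hence $\mathbb E\mathcal K\lesssim R^d$. Also $(-\log Z)_+\le F+(\log Z)_+$, so $\mathbb E(-\log Z)_+\lesssim R^d$.

By Markov's inequality there is $A_0$, depending on $\eta$ but not on $B$, such that $\mathcal K\le A_0R^d$ and $Z\ge e^{-A_0R^d}$ with probability at least $1-\eta/2$.

Let $\mathcal B$ be the complement of $\{u\in\Theta:d_H(u,u^\dagger)\le L\varepsilon\}$. Step 3 gives $\mathbb E[(1-\varphi)\int_{\mathcal B}e^\ell\,d\Pi]\le2e^{-BR^d}$. So, with probability at least $1-\eta/2-o(1)$, the bound on $\mathcal K$ holds and

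$$\Pi(\mathcal B\mid X,Y)\le e^{-(B-A_0-1)R^d}.$$

Data processing gives $Q(\mathcal B)\log(1/Q'(\mathcal B))\le\mathrm{KL}(Q\|Q')+\log2$ for any two laws. On the event above, therefore,

$$\hat Q(\mathcal B)\le\frac{A_0R^d+2}{(B-A_0-1)R^d}.$$

This is below $\eta/2$ for large $B$. All the estimates are uniform over $\mathcal U$.

In case (a), $\mathcal P(u)-\mathcal P(u^\dagger)$ is uniformly bounded on $\Theta$. Its $L^2(\lambda)$ norm is then at most a constant times $d_H(u,u^\dagger)$, which proves the last assertion. □

*Proof of Proposition 4.1.* Write $\|\cdot\|$ for the $H^k(\Omega')$ norm. At each large level $j$, select $\asymp2^{jd}$ wavelets with disjoint supports in $\Omega'$.

(i) At level $J$, the functions $c2^{-Js}\sum_I\pm\phi_I$ lie in $\mathcal U$ for small $c$. Changing one sign changes the function by a squared $H^k$ norm of order $c^2/N$. By (10), the corresponding laws of the data have Kullback–Leibler divergence $O(c^2)$. Assouad's lemma gives a squared risk of order at least $2^{Jd}/N\asymp\varepsilon_N^2$.

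(ii) The functions $u_I=c\,e_I$ lie in $\mathcal U$ and have $\|u_I\|\asymp2^{-j(m-k)}$. The vectors $\mathbf f_I=(\mathcal P(u_I)(X_i))_{i\le N}$ are orthogonal, and $\mathbb E|\mathbf f_I|^2\lesssim N\|u_I\|^2$.

Given the design, the posterior is Gaussian with an affine mean $\hat u=\hat u_0+\mathsf LY$. A ball of Gaussian measure above $1/2$ contains the mean, by symmetry and convexity. Contraction therefore implies $\mathbb P_{u^\dagger}(\|\hat u-u^\dagger\|>\delta_N)\to0$ uniformly over $\mathcal U$.

By Markov's inequality, for large $N$ there are a design and a set containing at least half of the indices $I$ with the following properties. For these $I$, we have $|\mathbf f_I|^2\lesssim N\|u_I\|^2$. When $u^\dagger$ is zero or one of these $u_I$, the conditional probability of $\|\hat u-u^\dagger\|\le\delta_N$ is at least $0.99$.

Given this design, $\hat u$ is itself Gaussian, so its mean lies in the same ball. Hence

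$$\|\hat u_0\|\le\delta_N,\qquad\|\mathsf L\mathbf f_I-u_I\|\le2\delta_N,\qquad\mathbb P(\|\mathsf LW\|\le2\delta_N)\ge0.99.$$

Since $\mathbb E\|\mathsf LW\|^4\le3\|\mathsf L\|_{\rm HS}^4$, the Paley–Zygmund inequality gives $\|\mathsf L\|_{\rm HS}^2\le8\delta_N^2$. If $\delta_N\le\min_I\|u_I\|/4$, orthogonality gives

$$\|\mathsf L\|_{\rm HS}^2\ge\sum_I\frac{\|\mathsf L\mathbf f_I\|^2}{|\mathbf f_I|^2}\gtrsim\frac{2^{jd}}N.$$

In either case, $\delta_N^2\gtrsim\min\{2^{-2j(m-k)},2^{jd}/N\}$. Choosing $j$ to balance the two terms completes the proof. □

*Proof of Corollary 5.1.* Work on the event of Theorem 4.1(a), where $u$ is bounded in $C^2$. Put $e=u-u^\dagger$ and $\psi=\exp(-\vartheta_1(u+u^\dagger)/\vartheta_0)$. Write $g(u)-g(u^\dagger)=Ve$, with $V$ bounded and nonnegative. In $\Omega$,

$$\mathcal Le:=-\vartheta_0\operatorname{div}(\psi\nabla e)+\psi Ve=\psi\,(\mathcal P(u)-\mathcal P(u^\dagger)).$$

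Solve $\mathcal Lf=e$ with $f\in H_0^1(\Omega)$. The energy estimate and the equation give $\|\Delta f\|_{L^2(\Omega)}\lesssim\|e\|_{L^2(\Omega)}$. Since $\Omega$ is convex, $\|f\|_{H^2(\Omega)}\lesssim\|e\|_{L^2(\Omega)}$ [17, Chapter 3]. Green's formula and the trace theorem yield

$$\|e\|_{L^2(\Omega)}^2=\int_\Omega f\,\mathcal Le-\vartheta_0\int_{\partial\Omega}\psi\,e\,\partial_{\mathbf n}f\lesssim\|e\|_{L^2(\Omega)}\,\|\mathcal P(u)-\mathcal P(u^\dagger)\|_{L^2(\lambda)}.$$

The interior elliptic estimate $\|e\|_{H^2(\Omega')}\lesssim\|\mathcal Le\|_{L^2(\Omega)}+\|e\|_{L^2(\Omega)}$ gives the remaining bound. Optimality follows from Proposition 4.1(i). □
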